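# Tight Regret Bounds for Asynchronous Online Learning When Delayed Gradients Cancel

Claude

*Autonomous unpublished manuscript*

## Abstract

McMahan and Streeter bounded the regret of asynchronous gradient descent in terms of a signed sum $V_t$ of products of overlapping gradients. Their theorem needs in-order updates, unconstrained predictions, and an assumption on the algorithm's own iterates. Later work removed these restrictions but gave up the signs. We keep the signs and determine what each strengthening costs. For delays at most $m$ in any order, gradients of norm at most $L$ and comparators of norm at most $R$, we prove regret $\sqrt2R\sqrt{\max_tV_t}+O(RLm)$, and we show that the constant $\sqrt2$ is optimal. Keeping the predictions in the ball of radius $R$ for $T$ rounds changes the additive term to $\Theta(RLm\log(T/m))$. Replacing $\max_tV_t$ by the final value $V_T$ changes it to $\Theta(RLm^{3/4}T^{1/4})$. Up to logarithms, the same term is the price of not knowing $R$. All the upper bounds are dimension-free and are attained by efficient algorithms.

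## 1 Introduction

When many machines train a model without synchronizing, each gradient is computed at a point that is already out of date. In the worst case, a delay of $m$ updates multiplies the regret by about $\sqrt m$ [2]. This worst case requires gradients that are in flight together to point the same way. McMahan and Streeter [1] gave an algorithm, `AdaptiveRevision`, whose regret bound measures this alignment directly. Products of overlapping gradients enter the bound with their signs, so they can cancel.

They asked for an analysis that allows out-of-order updates and covers projection and dual averaging. The general answers found since then replace inner products by norms, which can increase the bound by a polynomial factor. We give algorithms that retain the cancellation, together with matching lower bounds. The lower bounds show that the original form of the guarantee cannot survive projection, and that a logarithmic correction is exactly what is needed.

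**Problem Setting and Notation** We use the model of [1]. An `Updater` holds a point of $\mathbb R^n$. `Readers` fetch this point, predict with it, and later return a subgradient of a convex loss. Time is indexed by updates: $g_t$ is the $t$th gradient applied, and $x_t$ is the point held just before that update. The gradient $g_t$ was computed at $x_{r(t)}$, where $1\le r(t)\le t$. By convexity it suffices to bound

$$\mathrm{Regret}(u)=\sum_{t=1}^Tg_t\cdot(x_{r(t)}-u),\qquad \mathrm{Regret}_R=\max_{\|u\|\le R}\mathrm{Regret}(u).$$

Norms are Euclidean and $\|g_t\|\le L$. We write $c_{1:t}=\sum_{s\le t}c_s$, $c^+=\max\{c,0\}$ and $S_t=g_{1:t}$. Delays are bounded by $m$ if $t-r(t)\le m$ for all $t$. They are `InOrder` if $r$ is non-decreasing.

The updates outstanding at time $t$ form the set $\mathcal F_t=\{s:r(s)\le t<s\}$. Let $p$ be an upper bound on $1+|\mathcal F_t|$ for all $t$, and put $H=pL$. If delays are bounded by $m$, we may take $p=m+1$.

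Let $g_t^{\rm bck}=S_{t-1}-S_{r(t)-1}$. The *signed lag* and its running maximum are

$$V_t=\sum_{s=1}^t\big(\|g_s\|^2+2g_s\cdot g_s^{\rm bck}\big),\qquad V_t^*=\max_{0\le s\le t}V_s.$$

In [1], $V_t$ is called $G^{\rm bck}_{1:t}$. The *unsigned lag* is

$$\Lambda=\sum_{t=1}^T\Big(\|g_t\|^2+2\|g_t\|\sum_{s=r(t)}^{t-1}\|g_s\|\Big).$$

There are $\sum_s|\mathcal F_s|$ cross terms, so

$$|V_t|\le\Lambda\le2H^2T/p.\tag{1}$$

**Bounding per-coordinate regret** If coordinates are read and updated separately, we run a one-dimensional algorithm on each coordinate, with its own update order, and add the bounds as in [1]. The ball then becomes the box $[-R,R]^n$. Our proofs are the same in every dimension, so we state the results for general $n$. The upper bounds hold for every sequence of gradients and delays, and hence against adaptive adversaries.

**Main results and related work** For $n=1$, Theorem 3 of [1] states that

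$$\mathrm{Regret}(u)\le2\sqrt2\,\tilde R\sqrt{\tilde G^{\rm fwd}_{1:T}}+(2\sqrt2+2)\tilde RmL,\tag{2}$$

where $\tilde G^{\rm fwd}_{1:T}=V_T^*+O(m^2L^2)$. The theorem assumes `InOrder` delays. It also assumes that $2\tilde R$, which is fixed in advance, bounds a weighted mean distance between $u$ and the iterates. This second assumption is a real restriction. Without delays the algorithm is unprojected AdaGrad, whose regret can be of order $T^{3/2}$ [11].

We make neither assumption. For $1\le m\le T/2$ our results are as follows.

| Requirement | Upper bound | Lower bound (Theorem 6) |
|---|---|---|
| Comparator norm at most $R$ | $\sqrt2R\sqrt{V_T^*}+O(RLm)$ (Theorem 2) | The constant $\sqrt2$ is optimal |
| Predictions also of norm at most $R$ | $\sqrt2R\sqrt{V_T^*}+O(RLm\log(T/m))$ (Theorem 3) | Both terms are optimal |
| Final value of the signed lag | $O\big(R\sqrt{V_T^+}+RLm^{3/4}T^{1/4}\big)$ (Theorem 5a) | The second term is optimal |
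| Final value, all $R$ at once | $\epsilon+\tilde O\big(R\sqrt{V_T^+}+RLm^{3/4}T^{1/4}\big)$ (Theorem 5b) | The second term is optimal up to logarithms, even with $V_T^*$ in place of $V_T^+$ |

If $\tilde R$ is identified with $R$, as in the comparisons of [1], the first row halves the leading constant of (2) and also lowers its additive term. The $n$-dimensional display in [1, Theorem 3] is written with the final sum, although its proof gives the running maximum. The third row shows that no algorithm can guarantee that form for all $\|u\|\le R$.

Joulani et al. [3] removed `InOrder` and allowed projections, and Hsieh et al. [4] treated dual averaging with unknown delays. Their guarantees for constrained problems scale with $\sqrt\Lambda$. Flaspohler et al. [5] obtained a sharper bound that allows cancellation inside the vector $g_t+g_t^{\rm bck}$, but it still charges a nonnegative amount for every round. For unknown $R$, van der Hoeven et al. [6] proved regret $\epsilon+\tilde O(\|u\|\sqrt\Lambda)$. Other work charges for delay through the number or the weights of the missing gradients [7, 8, 9, 10].

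To our knowledge, no bound in terms of the signed lag was known for constrained or comparator-adaptive learning. Appendix B shows that our bounds imply the $\sqrt\Lambda$ bounds on our domains. It also gives a simple example where our bounds are $\tilde O(T^{1/2})$, the bound of [5] is of order $T^{7/12}$, and $\sqrt\Lambda$ is of order $T^{2/3}$. The earlier bounds do apply to general convex sets. Section 3 shows that signed bounds are impossible in that generality.

## 2 Algorithms and Analysis

Our first two algorithms are forms of dual averaging [12]. Both are analyzed through an exact expression for the loss. Proofs not given in this section are in Appendix C.

**Lemma 1.** *Let $w_t=g_t\cdot S_{r(t)-1}$. Under any delay pattern,*

$$w_{1:t}=\tfrac12\big(\|S_t\|^2-V_t\big).\tag{3}$$

*If $x_{t+1}=-RS_t/D_t$ for positive numbers $D_0,\dots,D_T$, then*

$$-\frac1R\sum_{t=1}^Tg_t\cdot x_{r(t)}=\frac{w_{1:T}}{D_T}+\sum_{s=1}^T\Big(\frac1{D_{s-1}}-\frac1{D_s}\Big)\bar w_s,\qquad\bar w_s=w_{1:s-1}+\sum_{t\in\{s\}\cup\mathcal F_s}w_t.\tag{4}$$

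*Proof.* We have $\|S_t\|^2-\|S_{t-1}\|^2=\|g_t\|^2+2g_t\cdot g_t^{\rm bck}+2w_t$, and summing gives (3). The left side of (4) equals $\sum_tw_t/D_{r(t)-1}$. Write

$$\frac1{D_{r(t)-1}}=\frac1{D_T}+\sum_{s=r(t)}^T\Big(\frac1{D_{s-1}}-\frac1{D_s}\Big)$$

and exchange the sums, using $\{t:r(t)\le s\}=\{1,\dots,s\}\cup\mathcal F_s$. ∎

**Algorithm `SignedDA`** This algorithm plays $x_{t+1}=-RS_t/D_t$ with

$$D_t=\sqrt{2(V_t^*+G_0)},\qquad G_0=(m+1)(2m+1)L^2.$$

The term $\|S_t\|^2$ in (3) absorbs the contribution of the outstanding gradients, whatever their order.

**Theorem 2.** *If delays are bounded by $m$, then `SignedDA` has $\mathrm{Regret}_R\le\sqrt2R\sqrt{V_T^*+G_0}$.*

*Proof.* Each $t\in\{s\}\cup\mathcal F_s$ has the form $s+j$ with $0\le j\le m$, and $0\le s-r(t)\le m-j$. Hence $|w_t|\le L\|S_{s-1}\|+(m-j)L^2$. By (3),

$$\bar w_s\ge\tfrac12\|S_{s-1}\|^2-\tfrac12V_{s-1}-(m+1)L\|S_{s-1}\|-\tfrac12m(m+1)L^2\ge-\tfrac12(V_{s-1}+G_0)\ge-\tfrac14D_{s-1}^2.$$

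Since $0\le(1/D_{s-1}-1/D_s)D_{s-1}^2\le D_s-D_{s-1}$, the sum over $s$ in (4) is at least $-D_T/4$. Also $w_{1:T}\ge\|S_T\|^2/2-D_T^2/4$. So (4) is at least

$$\frac{\|S_T\|^2}{2D_T}-\frac{D_T}2\ge\|S_T\|-D_T.$$

As $\mathrm{Regret}_R=\sum_tg_t\cdot x_{r(t)}+R\|S_T\|$, we obtain $\mathrm{Regret}_R\le RD_T$. ∎

**Algorithm `CappedDA`** The proof above needs $D_t$ to be non-decreasing, and projecting onto the ball would destroy this property. Instead, we raise $D_t$ permanently whenever the point would leave the ball. A similar normalization by the running maximum of a sum appears, without delays, in the pathwise martingale inequalities of Beiglböck and Siorpaes [13]. When run per coordinate, Algorithm 1 stores three numbers and sends the same messages as `AdaptiveRevision`.

---

**Algorithm 1** `CappedDA`, with parameters $R>0$ and $D_0\ge0$

The `Updater` starts with $S\leftarrow0$, $V\leftarrow0$, $D\leftarrow D_0$.

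**Procedure `Read`:**
1. Fetch $S^{\rm old}\leftarrow S$ and $x\leftarrow-RS/D$, taking $x=0$ if $D=0$.
2. Predict with $x$, compute a subgradient $g$, and send $(g,S^{\rm old})$.

**Procedure `Update`$(g,S^{\rm old})$, performed atomically:**
1. $V\leftarrow V+\|g\|^2+2g\cdot(S-S^{\rm old})$
2. $S\leftarrow S+g$
3. $D\leftarrow\max\{D,\|S\|,\sqrt{2V^+}\}$

---

**Theorem 3.** *Under any delay pattern, `CappedDA` plays only points of norm at most $R$. With $D_0=H$ it guarantees*

$$\mathrm{Regret}_R\le\sqrt2R\sqrt{V_T^*}+RH\Big(2+\ln\big(1+\Lambda/H^2\big)\Big).$$

*With $D_0=0$, the same bound holds with $RH\ln(2p)$ added.*

By (1), the logarithm is at most $\ln(1+2T/p)$. The additive term depends on the number of outstanding updates, which can be far smaller than the maximum delay. With $D_0=0$, the only parameter is $R$.

**Algorithm `Crossing`** The signed lag can fall, so $V_T$ may be much smaller than $V_T^*$. Our last algorithm exploits this, and it can also dispense with $R$. Assume that delays are bounded by $m<T$, and take $p=m+1$.

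Put $t_0=0$, and let $t_k$ be the first $t>t_{k-1}$ with $\|S_t-S_{t_{k-1}}\|\ge3H$. Such crossing times are a standard tool in pathwise stochastic integration [14]. After update $t\ge0$, if $t_{k-1}$ is the latest crossing time, the algorithm holds the point

$$x_{t+1}=y_k+\mu_{t+1}(S_t-S_{t_{k-1}}).$$

The vector $y_k$ is chosen by an *outer* learner and the scalar $\mu_{t+1}$ by an *inner* learner. The idea of combining learners by adding their predictions is due to Cutkosky [15].

Let $N$ be the number of crossings in $\{1,\dots,T\}$, and set $t_{N+1}=T$. Say that update $t$ is in *group* $k$ if $x_{r(t)}$ was built from $y_k$, that is, if $t_{k-1}<r(t)\le t_k$. Define

$$b_k=\sum_{t\text{ in group }k}g_t,\qquad z_t=g_t\cdot(S_{r(t)-1}-S_{t_{k-1}})\quad\text{for $t$ in group $k$}.$$

The `Updater` can compute these if each `Reader` returns $k$ and $S_{r(t)-1}-S_{t_{k-1}}$ with its gradient. The outer learner receives the gradients $b_k$, and the inner learner receives the gradients $z_t$. Then

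$$\mathrm{Regret}(u)=\sum_{k=1}^{N+1}b_k\cdot(y_k-u)+\sum_{t=1}^Tz_t\mu_{r(t)}.\tag{5}$$

**Lemma 4.** *The vectors $b_1,\dots,b_{k-2}$ are known when $y_k$ is first needed. We have $\|b_k\|\le5H$, $|z_t|\le3H\|g_t\|$ and $N\le T/(3p)$. Moreover,*

$$3NH^2\le V_T+2z_{1:T}.\tag{6}$$

The outer learner therefore faces delay one, and its regret is about $\|u\|H\sqrt N$. If $NH^2$ is much larger than $V_T$, then (6) forces $z_{1:T}$ to be large. In that case the inner learner earns enough to pay for the outer learner's regret.

**Theorem 5.** *Given $m$, $L$ and $T$, the two learners in `Crossing` can be chosen to achieve either of the following.*

*(a) Given $R$,*
$$\mathrm{Regret}_R\le8R\sqrt{V_T^+}+52RL(m+1)^{3/4}T^{1/4}.$$

*(b) Given $\epsilon>0$, for all $u\in\mathbb R^n$ and with $\ell=\ln(e+100LT^2\|u\|/\epsilon)$,*
$$\mathrm{Regret}(u)\le\epsilon+\|u\|\Big(6\sqrt{V_T^+\ell}+42(H^2\Lambda)^{1/4}\ell^{3/4}+42H\ell\Big).$$

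*In both cases the `Updater` stores $O(n+\log T)$ numbers and spends $O(n+\log T)$ operations per update.*

By (1), $(H^2\Lambda)^{1/4}\le2^{1/4}L(m+1)^{3/4}T^{1/4}$.

## 3 Lower Bounds

The lower bounds hold in one dimension with a constant delay, which is an `InOrder` pattern. For randomized algorithms, regret means expected regret.

**Theorem 6.** *Let $n=1$, $m\ge1$ and $r(t)=\max\{1,t-m\}$. Fix any algorithm, which may know $m$, $L$, $R$ and $T$. Each statement below holds for some sequence of linear losses with $|g_t|\le L$, provided $T\ge m/\gamma$. The constant $\gamma>0$ depends only on $c$ in (a) and (c), and is absolute in (b) and (d).*

*(a) For $0\le c<\sqrt2$,*
$$\mathrm{Regret}_R\ge cR\sqrt{V_T^*}+\gamma RLm^{3/4}T^{1/4}.$$

*(b) If the algorithm always predicts in $[-R,R]$, then*
$$V_T^*\le3m^2L^2\quad\text{and}\quad\mathrm{Regret}_R\ge\gamma RLm\ln(T/m).$$

*(c) For any $c\ge0$,*
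$$\mathrm{Regret}_R\ge cR\sqrt{V_T^+}+\gamma RLm^{3/4}T^{1/4}.$$

*(d) If the algorithm guarantees $\mathrm{Regret}(0)\le\epsilon$ on every sequence, then $V_T^*\le3m^2L^2$ and, for all $R>0$,*
$$\mathrm{Regret}_R\ge\gamma RLm^{3/4}T^{1/4}-\epsilon\sqrt{T/m}.$$

The proofs use blocks of $4m$ rounds, constructed in Appendix A. These blocks let the adversary move $V_t$ as a fair random walk while $S_t$ stays fixed and no algorithm gains in expectation. In units where $mL$ is of order one, the walk can lower $V_t$ by $K^2$ in about $K^4$ blocks. The adversary then spends this deficit to move $S_t$ a distance $K$, which explains the exponent $1/4$. The constant $\sqrt2$ in (a) is also the constant in Wang's sharp inequality for the conditional square function of a martingale [17], although our proof does not use that result.

The same blocks rule out signed bounds on general convex sets. Restrict predictions and comparators to the segment $[-R,R]\times\{0\}$. In the notation of Appendix A, play Fair$(1,0)$ in the first coordinate and the weights $(1,-2,1)$ in the second. Every block lowers the signed lag, so $V_T^*=O(m^2L^2)$. The first coordinate of $S_t$ is a simple random walk over blocks, so the expected regret is $\Omega(RL\sqrt{mT})$.

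## 4 Conclusions and Future Work

Cancellation between delayed gradients can be exploited under any update order, with feasible predictions on balls and boxes, or without a bound on the comparator. Out-of-order updates cost nothing, feasibility costs a logarithm in the additive term, and an unknown comparator norm costs a term of order $m^{3/4}T^{1/4}$.

Three questions remain. The logarithmic factors in Theorem 5(b) are not matched by our lower bound. `Crossing` needs a bound on the delay, while `CappedDA` does not. Finally, we do not know which convex sets, beyond balls and their products, admit signed bounds.

# A Gradient Patterns for the Lower Bounds

We work in the setting of Theorem 6, with a deterministic algorithm. The prediction for $g_t$ depends only on $g_1,\dots,g_{t-m-1}$. The signed lag $V_t$ is the sum of $g_ig_j$ over ordered pairs $i,j\le t$ with $|i-j|\le m$.

Put $k=\lceil m/3\rceil$ and $h=kL/3$. Then $k\le m$, $3k\le m+2$ and $mL/9\le h\le mL/3$. A *block* consists of $4m$ consecutive rounds. It contains three disjoint sets of $k$ positions:

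$$P_1=\{1,\dots,k\},\quad P_2=\{2k,\dots,3k-1\},\quad P_3=\{m+k+1,\dots,m+2k\}.$$

Given weights with $|\alpha_1|,|\alpha_3|\le1$ and $|\alpha_2|\le3$, the gradient is $\alpha_iL/3$ on $P_i$ and zero elsewhere.

Any two positions in $P_1\cup P_2$ are within distance $m$, and so are any two in $P_2\cup P_3$. Every position in $P_1$ is more than $m$ away from every position in $P_3$. Nonzero gradients in different blocks are also more than $m$ apart.

Let $X=S_t/h$ and $U=V_t/h^2$, evaluated at the ends of blocks. By the preceding paragraph, one block changes them by

$$\Delta X=\alpha_1+\alpha_2+\alpha_3,\qquad\Delta U=(\alpha_1+\alpha_2+\alpha_3)^2-2\alpha_1\alpha_3.\tag{7}$$

Inside a block, $V_t$ exceeds its starting value by at most $h^2(\sum_i|\alpha_i|)^2$. Hence

$$V_T^*\le h^2(\max U+25),\tag{8}$$

where the maximum includes the initial value $0$. In particular, $\max U\le1$ implies $V_T^*\le3m^2L^2$.

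We use two kinds of random block. Each draws fresh independent uniform signs $\xi$ and $\zeta$.

- **Fair$(\delta,\nu)$**, for $|\delta|\le1$ and $|\nu|\le2$, has $\alpha_1=\zeta$, $\alpha_3=-\nu\xi\zeta/2$ and $\alpha_2=\delta\xi-\alpha_1-\alpha_3$.
- **Push**, for $X\ne0$, has $(\alpha_1,\alpha_2,\alpha_3)=\operatorname{sign}(X)\cdot(\zeta,-\zeta,(1+\zeta)/2)$. It *succeeds* if $\zeta=1$.

**Lemma 7.** *Condition on all earlier blocks.*

*(A) Fair$(\delta,\nu)$ gives $\Delta X=\delta\xi$ and $\Delta U=\delta^2+\nu\xi$. The algorithm's expected loss on the block is zero.*

*(B) A successful Push raises $|X|$ by one and lowers $U$ by one. An unsuccessful Push changes neither. If predictions lie in $[-R,R]$, the expected loss on the block is at least $-Rh\Pr(\text{success})$.*

*Proof.* The increments follow from (7). Positions in $P_1\cup P_2$ are at most $m+1$, so the predictions there do not depend on the current block. Since $\mathbb E\alpha_1=\mathbb E\alpha_2=0$, these positions have zero expected loss.

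Predictions on $P_3$ see only positions up to $2k-1$, so they depend on the current block only through $\zeta$. In a Fair block, $\mathbb E[\alpha_3\mid\zeta]=0$. In a Push block, the loss on $P_3$ is at least $-Rh|\alpha_3|$. ∎

To *walk* means to repeat Fair$(0,1)$. This leaves $X$ fixed and moves $U$ as a simple random walk. We use the standard facts that such a walk, started at $0$, reaches $b>0$ before $-a<0$ with probability $a/(a+b)$, and reaches one of these two integers in expected time $ab$.

The next procedure, which we call *converting to $K$*, trades a deficit in $U$ for distance in $X$.

**Lemma 8.** *Let $K\ge\max\{1,|X|\}$ be real. Using only Fair blocks, the adversary can reach $|X|=K$ in at most $3K^4$ blocks in expectation, while keeping $|X|\le K$ and keeping $U-X^2$ constant.*

*Proof.* While $|X|<K$, play Fair$(\delta,2X\delta)$ with $\delta=\min\{1/K,K-|X|\}$. This is allowed because $|2X\delta|\le2$. It keeps $|X|\le K$, and $\Delta U=\delta^2+2X\delta\xi=\Delta(X^2)$.

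Each block raises $X^2$ by $\delta^2$ in expectation, and $X^2\le K^2$. So the expected number of blocks with $\delta=1/K$ is at most $K^4$. Every other block ends the procedure with probability at least $1/2$, so the expected number of those is at most $2$. ∎

# B Comparing Regret Bounds

**`AdaptiveRevision`** The bound (2) uses $\tilde G^{\rm fwd}_{1:T}=\max_tG^{\rm fwd}_{1:t}$, which [1] takes to be positive. Here

$$G^{\rm fwd}_{1:t}=\sum_{s\le t}\Big(g_s^2+2g_s\sum_{j\in\mathcal F_s}g_j\Big).$$

This differs from $V_t$ by the terms $2g_sg_j$ with $r(j)\le s\le t<j$. There are at most $m(m+1)/2$ such pairs, so $V_T^*+G_0\le\tilde G^{\rm fwd}_{1:T}+(m+1)(3m+1)L^2$. For $m\ge1$ we have $(m+1)(3m+1)\le8m^2$, and Theorem 2 gives

$$\mathrm{Regret}_R\le\sqrt2R\sqrt{\tilde G^{\rm fwd}_{1:T}}+4RmL.$$

**Bounds using the unsigned lag** Since $V_T^*\le\Lambda$ and $\ln(1+y^2)\le y$ for $y\ge0$, Theorem 3 with $D_0=H$ implies regret $O(R\sqrt\Lambda+RH)$. This is the form obtained in [3, 4]. Since

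$$2(H^2\Lambda)^{1/4}\ell^{3/4}\le\sqrt{\Lambda\ell}+H\ell,$$

Theorem 5(b) implies regret $\epsilon+O(\|u\|(\sqrt{\Lambda\ell}+H\ell))$, which has the leading term of [6].

**The bound of Flaspohler et al.** Without hints, the leading term in [5] is of order $R\sqrt\Psi$, where

$$\Psi=\sum_t\Big(\|g_t+g_t^{\rm bck}\|^2-\big((\|g_t+g_t^{\rm bck}\|-\|g_t\|)^+\big)^2\Big).$$

Each summand is nonnegative. By the triangle inequality it is also at least $\|g_t+g_t^{\rm bck}\|^2-\|g_t^{\rm bck}\|^2=V_t-V_{t-1}$. Hence $V_T^*\le\Psi$.

**An example** Take a constant delay $1\le m\le T/2$, and let the $g_t$ be independent signs with a common mean $\beta$, where $\beta^2\le1/m$. Then $\mathbb E(g_t^{\rm bck})^2\le2m$ and

$$V_t=t+2\sum_{s\le t}(g_s-\beta)g_s^{\rm bck}+2\beta\sum_{s\le t}g_s^{\rm bck}.$$

The first sum is a martingale, so Doob's inequality gives $\mathbb EV_T^*\le T+4\sqrt{2mT}+2\sqrt2\,T\le10T$. In contrast, $\Lambda=\Theta(mT)$ and $\mathbb E\Psi=\Theta(\sqrt m\,T)$. For $m=T^{1/3}$, all our bounds are $\tilde O(\sqrt T)$ in expectation, while $\sqrt{\mathbb E\Psi}$ is of order $T^{7/12}$ and $\sqrt\Lambda$ is of order $T^{2/3}$.

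# C Complete Analysis and Proofs

## C.1 Proof of Theorem 3

Feasibility follows from $D_t\ge\|S_t\|$. Assume first that $0<D_0\le H$. Put $A=\max\{D_0,\sqrt{2V_T^*}\}$, so that $D_0\le A\le D_T$.

**The main term** Define $\phi(y)=-y^2/4$ for $y\le A$ and $\phi(y)=y^2/2-A^2/4$ for $y>A$. We claim that for every $y\in(D_{s-1},D_s]$,

$$\bar w_s\ge\phi(y)-\sum_{t\in\{s\}\cup\mathcal F_s}|w_t|.\tag{9}$$

If $y\le A$, then (3) gives $w_{1:s-1}\ge-V_{s-1}/2\ge-D_{s-1}^2/4\ge\phi(y)$. If $y>A$, then $D_s>\max\{A,D_{s-1}\}$, which forces $D_s=\|S_s\|$. In that case (3) gives $w_{1:s}\ge y^2/2-A^2/4=\phi(y)$. Both cases imply (9).

Integrate (9) against $y^{-2}\,dy$ over $(D_{s-1},D_s]$ and sum over $s$. This shows that (4) is at least

$$\frac{\|S_T\|^2/2-A^2/4}{D_T}+\int_{D_0}^{D_T}\frac{\phi(y)}{y^2}\,dy-E,\qquad E=\sum_t|w_t|\Big(\frac1{D_{r(t)-1}}-\frac1{D_t}\Big).$$

The integral equals $D_T/2-A+A^2/(4D_T)+D_0/4$. So (4) is at least

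$$\frac{\|S_T\|^2}{2D_T}+\frac{D_T}2-A-E\ge\|S_T\|-A-E,$$

and therefore

$$\mathrm{Regret}_R\le R(A+E).\tag{10}$$

**The error term** Let $I_t=(D_{r(t)-1},D_t]$. Since $|w_t|\le\|g_t\|D_{r(t)-1}$,

$$E\le\sum_t\int_{I_t}\frac{\|g_t\|}{D_t}\,dy.$$

We split these integrals at $\bar y=H+\Lambda/H$. Note that $\bar y\ge\max\{H,2\sqrt\Lambda\}\ge A$.

A point of $(D_{s-1},D_s]$ lies in $I_t$ only if $r(t)\le s\le t$, so it lies in at most $p$ of the intervals. Also $\|g_t\|\le\|S_t\|+\|S_{t-1}\|\le2D_t$, so the integrand is at most $\min\{2,L/y\}$. These two facts control the part below $\bar y$.

For the part above $\bar y$, observe that $\max\{\bar y,D_t\}=\max\{\bar y,\|S_1\|,\dots,\|S_t\|\}$. This quantity grows by at most $\|g_t\|$ at update $t$. Hence $I_t\cap(\bar y,\infty)$ has length at most $\sum_{s=r(t)}^t\|g_s\|$. The integrand there is at most $\|g_t\|/\bar y$, so this part contributes at most $\Lambda/\bar y\le H$. Altogether,

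$$E\le H+p\int_{D_0}^{\bar y}\min\{2,L/y\}\,dy.\tag{11}$$

**The two settings of $D_0$** If $D_0=H$, then $A\le\sqrt{2V_T^*}+H$, and (11) gives $E\le H+H\ln(1+\Lambda/H^2)$. The claim follows from (10).

For $D_0=0$, fix the gradient sequence, which we may assume is not identically zero. The algorithm plays the same points as it would with any positive $D_0$ smaller than the norm of the first nonzero gradient. We may therefore let $D_0\to0$ in (10) and (11). Then $A\to\sqrt{2V_T^*}$, and

$$p\int_0^{\bar y}\min\{2,L/y\}\,dy=H\big(1+\ln(2p)+\ln(1+\Lambda/H^2)\big).\qquad∎$$

## C.2 Proof of Lemma 4

Consecutive crossing times are at least $3H/L=3p$ apart, so $N\le T/(3p)$. An update $t$ in one of the first $k-2$ groups has $t\le t_{k-2}+m\le t_{k-1}$. It has therefore been applied by the time $y_k$ is needed. The bound on $z_t$ follows from the definition of the crossing times.

Put $\Delta_k=S_{t_k}-S_{t_{k-1}}$ and $e_k=\sum_{s\in\mathcal F_{t_k}}g_s$. Then $\|\Delta_k\|\le3H+L$, $\|e_k\|\le mL$ and $e_0=e_{N+1}=0$. The first $k$ groups consist of the updates with $r(t)\le t_k$, so $b_{1:k}=S_{t_k}+e_k$. Thus $b_k=\Delta_k+e_k-e_{k-1}$, and $\|b_k\|\le3H+(2m+1)L\le5H$.

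Telescoping and summation by parts give

$$\sum_{k=1}^{N+1}b_k\cdot S_{t_{k-1}}=\frac12\|S_T\|^2-\frac12\sum_{k=1}^{N+1}\|\Delta_k\|^2-\sum_{k=1}^Ne_k\cdot\Delta_k.$$

The left side equals $w_{1:T}-z_{1:T}$. By (3),

$$V_T+2z_{1:T}=\sum_{k=1}^{N+1}\|\Delta_k\|^2+2\sum_{k=1}^Ne_k\cdot\Delta_k\ge\sum_{k=1}^N\|\Delta_k\|\big(\|\Delta_k\|-2H\big).$$

For $k\le N$ we have $\|\Delta_k\|\ge3H$, which proves (6). ∎

## C.3 Proof of Theorem 5

Write $Y=z_{1:T}$.

**Part (a)** The outer learner is `SignedDA` with radius $R$, delay one and gradient bound $5H$. Its signed lag never exceeds $3(N+1)(5H)^2$, and its $G_0$ is $6(5H)^2$. By Theorem 2 and (6), the first sum in (5) is at most

$$5RH\sqrt{6N+18}\le5R\sqrt{2V_T+4Y+18H^2}\le8R\sqrt{V_T^+}+10R\sqrt{|Y|}+22RH.$$

The inner learner is one-dimensional `SignedDA` with delay $m$, gradient bound $3HL$ and radius

$$\rho=\frac{5R}{3H(T/p)^{1/4}}.$$

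Its signed lag never exceeds $9H^2\Lambda\le18H^4T/p$, and its $G_0$ is at most $18H^4$. Since $T\ge p$, Theorem 2 bounds the second sum in (5) by $-\rho|Y|+9\rho H^2\sqrt{T/p}$.

Finally, $10R\sqrt{|Y|}-\rho|Y|\le25R^2/\rho$. The total is at most $8R\sqrt{V_T^+}+22RH+30RH(T/p)^{1/4}$, which proves (a).

**Part (b)** The outer learner consists of two copies of the algorithm of Lemma 9, one for odd groups and one for even groups, as in [2]. Each has $\epsilon'=\epsilon/(15H)$ and receives the vectors $b_k/(5H)$. By Lemma 4, neither copy experiences any delay.

Since $(N+1)H\le\frac43LT$, we have $\sqrt{24}(N+1)\|u\|/\epsilon'\le100LT\|u\|/\epsilon$. So the logarithm in Lemma 9 is at most $2\ell$. The first sum in (5) is therefore at most $2\epsilon/3+Q$, where

$$Q=10H\|u\|\sqrt{(N+1)\ell}\le14LT\|u\|\ell.$$

For the inner learner, put $J=1+\lceil\log_2T\rceil\le T$ and $\theta_j=2^{-j}/(12H^2)$ for $0\le j<J$. Let $W^j_t$ be the process of Lemma 10 with $\theta=\theta_j$ and $Z=3HL$. The inner learner plays

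$$\mu_{t+1}=-\frac\epsilon{3J}\sum_j\theta_jW_t^j.$$

Its loss telescopes to $\frac\epsilon{3J}\sum_j(1-W_T^j)$. Hence

$$\mathrm{Regret}(u)\le\epsilon+Q-\frac\epsilon{3J}\sum_jW_T^j,\tag{12}$$

and every $W_T^j$ is positive.

Suppose that some $W_T^j\ge e^{2\ell}$. Since $e^{2\ell}\ge\ell e^\ell$, the subtracted term in (12) is at least $33LT\|u\|\ell\ge Q$. The regret is then at most $\epsilon$.

Otherwise, Lemma 10 gives $\theta_jY-36\theta_j^2H^2\Lambda\le2\ell$ for every $j$. That is,

$$Y\le24H^2\ell\,2^j+3\Lambda\,2^{-j}.$$

Let $\kappa=\sqrt{\Lambda/(8H^2\ell)}$, and take the least $j\ge0$ with $2^j\ge\kappa$. By (1), $\kappa\le\sqrt T$, so $j<J$. Using $\kappa\le2^j\le1+2\kappa$, we get $Y\le24H^2\ell+18\sqrt2\,H\sqrt{\Lambda\ell}$. Now (6) and $\ell\ge1$ give

$$(N+1)H^2\le\tfrac13V_T^++17H\sqrt{\Lambda\ell}+17H^2\ell.$$

Substituting this into $Q$ and using $\mathrm{Regret}(u)\le\epsilon+Q$ proves (b).

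In both parts, at most two groups are incomplete at any time. The `Updater` therefore keeps a constant number of vectors and $O(\log T)$ further scalars. ∎

## C.4 Proof of Theorem 6

For linear losses, replacing each randomized prediction by its mean preserves the expected regret on every fixed sequence. It also preserves feasibility. So we may assume that the algorithm is deterministic.

Let $B=\lfloor T/(4m)\rfloor$. Each adversary below plays blocks until a stopping time $\tau$. We cut it off after $B$ blocks and fill the remaining rounds with zero gradients. Subscripts on $X$ and the other block quantities count blocks, and $\tau\wedge B=\min\{\tau,B\}$. By taking $\gamma$ small, we may assume that $B$ is as large as needed.

If only Fair blocks are used, Lemma 7 shows that the total loss has mean zero, so

$$\mathbb E\,\mathrm{Regret}_R=Rh\,\mathbb E|X_{\tau\wedge B}|.\tag{13}$$

**A truncation step for (a) and (c)** For every integer $K\ge5$ we will give an adversary and a process $\Pi$ such that

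$$|\Pi|\le CK\text{ at all times},\qquad\mathbb E\tau\le CK^4,\qquad\mathbb E\Pi_\tau\ge K/4,\tag{14}$$

where $C$ depends only on $c$. Take $K=\lfloor(B/(16C^2))^{1/4}\rfloor$. By Markov's inequality,

$$\mathbb E\Pi_{\tau\wedge B}\ge K/4-2CK\cdot CK^4/B\ge K/8.$$

Since $h\ge mL/9$, this gives

$$Rh\,\mathbb E\Pi_{\tau\wedge B}\ge\gamma RLm^{3/4}T^{1/4}.\tag{15}$$

**Part (a)** Let $M\ge2$ be an integer depending only on $c$, to be chosen below. Let $U^*$ be the running maximum of $U$, and put $F=K^2+U^*$. Walk until $U^*-U=2F$ or $F=MK^2$. In the first case, convert to $\sqrt{2F}$. Then stop.

The conversion raises $U$ by at most $2F$, so it leaves $U^*$ unchanged. Put $\Pi=|X|-c\sqrt F$. By (8) and $K\ge5$, we have $V_T^*\le h^2F_{\tau\wedge B}$. So (13) gives

$$\mathbb E\big[\mathrm{Regret}_R-cR\sqrt{V_T^*}\big]\ge Rh\,\mathbb E\Pi_{\tau\wedge B}.$$

By (15), it suffices to verify (14).

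The bound on $|\Pi|$ follows from $F\le MK^2$. The walk ends no later than the time $U$ leaves $(-2MK^2,MK^2)$. Together with Lemma 8, this gives $\mathbb E\tau\le14M^2K^4$.

For $K^2\le i\le MK^2$, the probability that $F$ reaches $i$ is

$$q_i=\prod_{j=K^2}^{i-1}\frac{2j}{2j+1}.$$

We have $\frac{2j-1}{2j+1}\le\big(\frac{2j}{2j+1}\big)^2\le\frac j{j+1}$, and both bounds telescope. Hence $K/\sqrt{2i}\le q_i\le K/\sqrt i$. It follows that

$$\mathbb E|X_\tau|=\sum_{i=K^2}^{MK^2-1}\frac{q_i\sqrt{2i}}{2i+1}\ge\frac K3\ln M,$$

$$\mathbb E\sqrt{F_\tau}=\frac{\mathbb E|X_\tau|}{\sqrt2}+q_{MK^2}K\sqrt M\le\frac{\mathbb E|X_\tau|}{\sqrt2}+K.$$

Therefore $\mathbb E\Pi_\tau\ge(1-c/\sqrt2)\frac K3\ln M-cK$. Since $c<\sqrt2$, this is at least $K/4$ for large $M$.

**Part (b)** Define

$$K_0=1,\qquad a_j=\lceil K_{j-1}\rceil,\qquad K_j=\sqrt{(K_{j-1}+a_j)^2+a_j}.$$

Since $a_j\le K_{j-1}+a_j\le2a_j$ and $a_j\le K_j\le\sqrt5\,a_j$,

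$$K_j-K_{j-1}-a_j=\frac{a_j}{K_j+K_{j-1}+a_j}\in\Big[\frac15,\frac12\Big].\tag{16}$$

In particular $K_j\le2K_{j-1}+3/2\le4K_{j-1}$, so $K_j\le4^j$.

The adversary first plays Fair$(1,0)$, after which $|X|=U=1$. It then runs $J=\lfloor\log_{1024}(B/6)\rfloor$ phases. In phase $j$, it plays Push until there have been $a_j$ successes, and then converts to $K_j$. The pushes lead to $|X|=K_{j-1}+a_j$ and $U=1-a_j$. The conversion leads to $|X|=K_j$ and $U=1$. Thus $U\le1$ throughout, and (8) gives $V_T^*\le3m^2L^2$.

Let $\Gamma$ count the successful pushes so far. By Lemma 7,

$$\mathbb E\,\mathrm{Regret}_R\ge Rh\,\mathbb E\big[|X_{\tau\wedge B}|-\Gamma_{\tau\wedge B}\big].$$

By (16), $|X_\tau|-\Gamma_\tau\ge1+J/5$. At all times $|X|-\Gamma\ge-K_J\ge-4^J$. Also

$$\mathbb E\tau\le1+\sum_{j=1}^J(2a_j+3K_j^4)\le6\cdot256^J,$$

so $\Pr(\tau>B)\le4^{-J}$. For $J\ge2$ we conclude that

$$\mathbb E\,\mathrm{Regret}_R\ge Rh\big((1-4^{-J})(1+J/5)-1\big)\ge RhJ/10\ge\gamma RLm\ln(T/m).$$

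**Part (c)** Take an integer $M\ge\max\{1,16c^2\}$. Walk until $U\in\{-K^2,MK^2\}$. If $U=-K^2$, convert to $K$, which ends with $U=0$. Then stop.

Put $\Pi=|X|-c\sqrt{U^+}$. Then $|\Pi|\le(1+c\sqrt M)K$ and $\mathbb E\tau\le(M+3)K^4$. Moreover,

$$\mathbb E\Pi_\tau=\frac{M}{M+1}K-\frac{c\sqrt M}{M+1}K\ge\frac K4.$$

So (14) holds. By (13), $\mathbb E[\mathrm{Regret}_R-cR\sqrt{V_T^+}]=Rh\,\mathbb E\Pi_{\tau\wedge B}$, and (15) applies.

In each of (a), (b) and (c), some sequence in the support attains at least the expectation.

**Part (d)** Take $K=\lfloor(B/16)^{1/4}\rfloor$. Walk until $U\in\{-K^2,1\}$. If $U=-K^2$, convert to $K$. Then stop. Again $U\le1$ throughout, so $V_T^*\le3m^2L^2$.

The conversion occurs with probability $1/(K^2+1)$. Hence $\mathbb E\tau\le K^2+3K^4/(K^2+1)\le4K^2$, and

$$\Pr\big(|X_{\tau\wedge B}|=K\big)\ge\frac1{K^2+1}-\frac{4K^2}B\ge\frac1{4K^2}.$$

The random variable $\epsilon-\mathrm{Regret}(0)$ is nonnegative by assumption, and it has mean $\epsilon$ by Lemma 7. So some sequence with $|X_{\tau\wedge B}|=K$ has $\epsilon-\mathrm{Regret}(0)\le4K^2\epsilon$. On this sequence, for every $R$,

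$$\mathrm{Regret}_R=\mathrm{Regret}(0)+RhK\ge RhK-4K^2\epsilon.$$

Finally, $4K^2\le\sqrt{T/m}$ and $hK\ge\gamma Lm^{3/4}T^{1/4}$. ∎

# D Technical Lemmas

The first lemma is the guarantee for the Krichevsky–Trofimov algorithm, restated for losses.

**Lemma 9** (Orabona and Pál [16, Corollary 5])**.** *Let $\epsilon'>0$, and let $c_1,c_2,\dots$ be vectors of norm at most one. The predictions*

$$y_i=-\frac1i\Big(\epsilon'-\sum_{j<i}c_j\cdot y_j\Big)c_{1:i-1}$$

*satisfy, for all $M\ge0$ and all $u$,*

$$\sum_{i=1}^Mc_i\cdot(y_i-u)\le\epsilon'+\|u\|\sqrt{M\ln\big(1+24M^2\|u\|^2/\epsilon'^2\big)}.$$

The second lemma concerns a gambler who bets a fixed fraction of out-of-date wealth. It plays the role of the delayed exponential potential of [6].

**Lemma 10.** *Suppose that delays are bounded by $m$, that $|z_t|\le Z$, and that $0<\theta\le1/(4(m+1)Z)$. Define $W_0=1$ and $W_t=W_{t-1}+\theta z_tW_{r(t)-1}$. Then $W_T>0$ and*

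$$\ln W_T\ge\theta z_{1:T}-4\theta^2\sum_{t=1}^T|z_t|\sum_{s=r(t)}^t|z_s|.$$

*Proof.* We show by induction that $W_t=(1+q_t)W_{t-1}$ with $|q_t|\le2\theta|z_t|\le1/2$. Assume this for all earlier rounds, and put $a=2\theta\sum_{s=r(t)}^{t-1}|z_s|\le1/2$. Then

$$\frac{W_{t-1}}{W_{r(t)-1}}=\prod_{s=r(t)}^{t-1}(1+q_s)\in[1-a,e^a],$$

so $|W_{r(t)-1}/W_{t-1}-1|\le2a\le1$. Since $q_t=\theta z_tW_{r(t)-1}/W_{t-1}$, we get $|q_t|\le2\theta|z_t|$, which completes the induction. We also get $|q_t-\theta z_t|\le2a\theta|z_t|$.

Using $\ln(1+q)\ge q-q^2$ for $|q|\le1/2$,

$$\ln(1+q_t)\ge\theta z_t-4\theta^2|z_t|\sum_{s=r(t)}^{t-1}|z_s|-4\theta^2z_t^2.$$

Summing over $t$ proves the lemma. ∎
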